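# Exact Conditions for Asymptotic Normality of the Pearson Correlation between Weakly Dependent Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Qin, Schwartzman and Davenport (2026) proved that the sample correlation of two stationary fields on $\mathbb Z^d$ is asymptotically normal on regularly growing domains when the squares and the product of the fields are $(BL,\theta)$-dependent. We determine exactly what is needed when the dependence condition is placed on the fields themselves. Let $H$ bound their marginal tail, and put $\Psi(x)=\inf_r\{x^2\theta_r+r^dx^4H(x)\}$. Root-$N$ asymptotic normality holds for all fields with given $H$ and $\theta$ if and only if $\int_1^\infty\Psi(x)\,dx/x<\infty$. After Bartlett studentization with a suitable bandwidth, and apart from degenerate cases, normality holds for all such fields if and only if $\Psi(x)\to0$. With $p>4$ moments and $\alpha=2d/(p-4)$, these conditions become $\sum_r r^{\alpha-1}\theta_r<\infty$ and $\theta_r=O(r^{-\alpha})$. The positive results hold on finite domains of arbitrary shape. Under the dependence assumptions of Qin et al., we also remove regular growth and prove consistency of their nonnegative variance estimator, with no additional moment or cumulant condition.

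## 1 Introduction

Pairs of time series, environmental maps and brain images are routinely compared through their Pearson correlation $\hat\rho$. The data are the values of a bivariate random field $Z=(X,Y)$ at $N$ sites of $\mathbb Z^d$, and inference on the population correlation $\rho$ must allow for dependence between sites. For i.i.d. pairs with four moments, $\sqrt N(\hat\rho-\rho)$ is asymptotically normal by the delta method. Roy (1989) treated time series. Li et al. (2008) and Fioravanti and Jentsch (2026) studied sample covariances of mixing and linear fields, respectively.

The closest work is Qin et al. (2026). Their Theorem 1 gives asymptotic normality of $\hat\rho$ on regularly growing domains, through the central limit theorem (CLT) of Bulinski and Shashkin (2007). It assumes that the squares and the product of the standardized fields are jointly $(BL,\theta)$-dependent. Since squaring is not Lipschitz, this is difficult to deduce from properties of $Z$. They do so for bounded, Gaussian and $m$-dependent fields, and they verify a weaker condition for certain independent fields. They leave the consistency of their variance estimators open, and expect it to need further assumptions such as summable fourth-order cumulants.

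Several tools are available for related problems. Truncation transfers various notions of weak dependence to locally Lipschitz functions, at a polynomial cost in the rate (Dedecker et al., 2007; Curato et al., 2022; Pan and Pan, 2024). Bulinski and Suquet (2001) and El Machkouri et al. (2013) obtained normal approximations for sums over general finite sets. Randomly normalized CLTs for means of associated and quasi-associated fields are due to Bulinski and Vronski (1996) and Bulinski (2004). Jirak (2025) and Cai et al. (2026) proved Berry–Esseen bounds for studentized means of time series under physical dependence. These results do not identify the tails and $(BL,\theta)$ coefficients for which $\hat\rho$ is asymptotically normal.

We make three contributions. First, we give an integral test for root-$N$ normality in terms of the tail and the dependence coefficients of $Z$ (Theorem 1). Whenever the test fails, so does the conclusion, for some field obeying the same bounds (Theorem 2). The tail bound and the coefficients need not be regularly varying. The test plays the role that the criterion of Doukhan et al. (1994) plays for strongly mixing sums. Theorem 1 also contains Theorems 1 and 2 of Qin et al. and extends them to arbitrary domains.

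Second, we prove that the nonnegative Bartlett estimator of Qin et al. is consistent under the same assumptions, for every bandwidth $b\to\infty$ with $b^d=o(N)$ (Theorem 3).

Third, we find the exact condition for normality of the studentized correlation (Theorem 4). It is strictly weaker than the integral test, so confidence intervals can be valid even though $\sqrt N|\hat\rho-\rho|\to\infty$. Normal limits under infinite variance are known in other settings (Bradley, 1988; Giné et al., 1997). Here the summands have finite variance, and the divergence comes from spatial clustering.

Section 2 fixes notation and assumptions. Section 3 states the root-$N$ results, and Section 4 evaluates the conditions for common tails. Section 5 treats variance estimation, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $Z_s=(X_s,Y_s)$, $s\in\mathbb Z^d$, be observed on a finite set $U_n$, and write $N=|U_n|$. Let $\tilde X,\tilde Y$ be the fields standardized by their population means and variances. Let $\hat X,\hat Y$ be the fields standardized by their sample means and variances, with divisor $N$. Put
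$$
\rho=E\tilde X_0\tilde Y_0,\qquad \hat\rho=\frac1N\sum_{s\in U_n}\hat X_s\hat Y_s,\qquad L_s=\tilde X_s\tilde Y_s-\frac\rho2(\tilde X_s^2+\tilde Y_s^2).
$$
Ratios with zero denominator are set to $0$.

For a real field $V$, write $S_V(A)=\sum_{s\in A}V_s$ and $\bar V=S_V(U_n)/N$. If $V$ is stationary, let $\Gamma(V)=\sum_s|\operatorname{Cov}(V_0,V_s)|$, so that $\operatorname{Var}S_V(A)\le|A|\Gamma(V)$. We write $\|\cdot\|$ for the maximum norm and take Lipschitz constants with respect to the $\ell^1$ norm. A cube of side $r$ is a translate of $[0,r)^d\cap\mathbb Z^d$. Constants $C$ may change from line to line.

Let $a_n(k)=|\{s\in U_n:s+k\in U_n\}|/N$. The domains are *regularly growing* if $N\to\infty$ and the number of sites at distance $1$ from $U_n$ is $o(N)$. In that case $a_n(k)\to1$ for every $k$ (Qin et al., 2026, proof of Theorem 3).

### 2.2 Dependence coefficients and tail bounds

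**Definition 1 ($(BL,\theta)$-dependence).** Let $(\theta_r)_{r\ge1}$ be a nonincreasing sequence in $[0,\infty]$ with limit $0$. A vector-valued field $V$ is $(BL,\theta)$ if
$$
|\operatorname{Cov}(f(V_I),g(V_J))|\le\operatorname{Lip}(f)\operatorname{Lip}(g)(|I|\wedge|J|)\theta_r \tag{1}
$$
whenever $\theta_r<\infty$, the finite sets $I,J$ are at distance at least $r$, and $f,g$ are bounded and Lipschitz.

As in Qin et al., finitely many coefficients may be infinite. Series involving $\theta_r$ omit these terms. The next lemma extends a bound in their Appendix A.1, by the same argument.

**Lemma 1.** *Let $V$ be square integrable and $(BL,\theta)$, with $\theta_r<\infty$. Let $J_1,\dots,J_q$ be disjoint finite sets at distance at least $r$ from a finite set $I$. For Lipschitz functions $f,g_1,\dots,g_q$, bounded or not,*
$$
\sum_j|\operatorname{Cov}(f(V_I),g_j(V_{J_j}))|\le\operatorname{Lip}(f)\max_j\operatorname{Lip}(g_j)\,|I|\,\theta_r .
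$$
*In particular,*
$$
\sum_s|\operatorname{Cov}(f(V_0),g(V_s))|\le\operatorname{Lip}(f)\operatorname{Lip}(g)\theta_r+(2r)^d\sup_s|\operatorname{Cov}(f(V_0),g(V_s))|. \tag{2}
$$

**Definition 2 (The class $\mathcal F(H,\theta)$).** A *tail bound* is a nonincreasing function $H:[1,\infty)\to[0,1]$ with $\int_1^\infty x^3H(x)\,dx<\infty$. The class $\mathcal F(H,\theta)$ consists of the strictly stationary $(BL,\theta)$ fields $Z$ whose components have positive variance and which satisfy $P(\|Z_0\|>x)\le H(x)$ for all $x\ge1$. Define
$$
\Psi(x)=\inf_{r\in\mathbb N}\{x^2\theta_r+r^dx^4H(x)\},\qquad x\ge1 .
$$

The integrability of $x^3H(x)$ expresses finiteness of fourth moments, and it implies $x^4H(x)\to0$. Set $\psi_0=1$ and $\psi_k=\Psi(2^k)$ for $k\ge1$. Since $\Psi(x)/x^4$ is nonincreasing,
$$
\psi_{k+1}/16\le\Psi(x)\le16\psi_k\qquad(2^k\le x\le2^{k+1},\ k\ge1). \tag{3}
$$
Thus $\Psi(x)\to0$ if and only if $\psi_k\to0$, and $\sum_k\psi_k<\infty$ is equivalent to
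$$
\int_1^\infty\frac{\Psi(x)}x\,dx<\infty. \tag{4}
$$

The following lemma shows that $\psi_k$ bounds what observations of size about $2^k$ contribute to the long-run variance of a quadratic function.

**Lemma 2 (Dyadic layers).** *Let $Z\in\mathcal F(H,\theta)$, and let $\phi$ be a polynomial of degree at most two on $\mathbb R^2$. Let $\pi_k$ clip both coordinates to $[-2^{k+1},2^{k+1}]$. Put $\phi_0=\phi\circ\pi_0$ and $\phi_k=\phi\circ\pi_k-\phi\circ\pi_{k-1}$ for $k\ge1$, so that $\phi=\sum_k\phi_k$. There is a constant $C$ such that, for every $\mathcal K\subset\{0,1,\dots\}$,*
$$
\Gamma\Big(\sum_{k\in\mathcal K}\phi_k(Z)\Big)\le C\sum_{k\in\mathcal K}\psi_k .
$$

The proofs of Lemmas 1 and 2 are in Appendix A.1.

### 2.3 Assumptions

**Assumption 1 (Stationarity and moments).** $Z$ is strictly stationary, $E\|Z_0\|^4<\infty$, and both components have positive variance.

**Assumption 2 (Domains).** The sets $U_n$ are finite and $N\to\infty$.

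**Assumption 3 (Weak dependence).** At least one of the following holds.

- **(A)** $L$ is $(BL,\theta)$ for some $\theta$. The fields $\tilde X$, $\tilde Y$ and $\rho(\tilde X^2-\tilde Y^2)$ have finite $\Gamma$. The autocovariances of $\tilde X^2$ and $\tilde Y^2$ tend to zero.
- **(B)** $Z\in\mathcal F(H,\theta)$ for some $H$ and $\theta$ satisfying (4).

**Remark 1.** Assumption 4 of Qin et al. implies (A). Indeed, under that assumption every linear combination of $\tilde X^2$, $\tilde Y^2$ and $\tilde X\tilde Y$ is $(BL,\theta)$ for some $\theta$, and has finite $\Gamma$ by (2). When $\rho=0$, condition (A) is their Assumption 4\*.

## 3 Asymptotic normality of the sample correlation

The results of this section are proved in Appendix A.3.

### 3.1 Arbitrary domains

Let
$$
\sigma_n^2=N\operatorname{Var}\bar L=\sum_ka_n(k)\operatorname{Cov}(L_0,L_k).
$$

**Theorem 1.** *Under Assumptions 1–3, $\Gamma(L)<\infty$ and the following hold.*

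*(i) If $\liminf\sigma_n>0$, then $\sqrt N(\hat\rho-\rho)/\sigma_n\xrightarrow{d}\mathcal N(0,1)$. If $\sigma_n\to0$, then $\sqrt N(\hat\rho-\rho)\xrightarrow{p}0$.*

*(ii) If the domains are regularly growing, then $\sqrt N(\hat\rho-\rho)\xrightarrow{d}\mathcal N(0,\sigma^2)$, where $\sigma^2=\sum_k\operatorname{Cov}(L_0,L_k)$.*

Part (i) covers, for example, thin strips and images from which a fixed proportion of the pixels is missing in a deterministic pattern.

### 3.2 Necessity of the integral test

**Theorem 2.** *Suppose that $H$ and $\theta$ violate (4). Then there is a field $Z\in\mathcal F(H,\theta)$ with $\rho=0$ such that*
$$
\sqrt N\,|\hat\rho|\xrightarrow{p}\infty
$$
*along every regularly growing sequence of domains. Moreover, $Z_s$ and $Z_t$ are uncorrelated for all $s\ne t$.*

Hence (4) is necessary and sufficient for root-$N$ normality throughout $\mathcal F(H,\theta)$. The last statement shows that no decay condition on the auto- and cross-covariances of $Z$ can make up for its failure.

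## 4 Conditions for asymptotic normality

We now evaluate (4), together with the weaker condition $\Psi(x)\to0$ that governs studentization in Section 5. The proofs are in Appendix A.4.

### 4.1 Bounded and $m$-dependent fields

If $H$ vanishes eventually, so does $\Psi$, whatever the sequence $\theta$. If $\theta$ vanishes eventually, then $\Psi(x)\le Cx^4H(x)$, and (4) holds for every tail bound. The bounded and $m$-dependent cases of Qin et al. are thus the two extreme cases of (B).

### 4.2 Fields with finitely many moments

**Proposition 1.** *Let $p>4$ and $\alpha=2d/(p-4)$. Let $\mathcal H_p$ be the set of tail bounds with $\int_1^\infty x^{p-1}H(x)\,dx<\infty$.*

*(i) Condition (4) holds for all $H\in\mathcal H_p$ if and only if $\sum_rr^{\alpha-1}\theta_r<\infty$.*

*(ii) $\Psi(x)\to0$ for all $H\in\mathcal H_p$ if and only if $\theta_r=O(r^{-\alpha})$.*

So $E\|Z_0\|^p<\infty$ and $\theta_r=O(r^{-\lambda})$ guarantee root-$N$ normality exactly when $\lambda>2d/(p-4)$.

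### 4.3 Fields with exponential tails

**Proposition 2.** *Let $H(x)=\min\{1,A\exp(-ax^\beta)\}$, where $A,a,\beta>0$.*

*(i) Condition (4) holds if and only if $\sum_{r\ge2}r^{-1}(\log r)^{2/\beta-1}\theta_r<\infty$.*

*(ii) $\Psi(x)\to0$ if and only if $\theta_r=o((\log r)^{-2/\beta})$.*

For sub-Gaussian tails the root-$N$ condition is $\sum_r\theta_r/r<\infty$. Qin et al. need no rate for Gaussian fields. By Theorem 2, their conclusion does not extend to all fields with sub-Gaussian marginals.

## 5 Variance estimation

The results of this section are proved in Appendix A.5.

### 5.1 Estimator

For an integer bandwidth $b=b_n\ge1$, let $w(k)=\prod_{i=1}^d(1-|k_i|/b)_+$ and
$$
Q(V)=\frac1N\sum_{s,t\in U_n}w(s-t)V_sV_t .
$$
With $\hat L_s=\hat X_s\hat Y_s-\hat\rho(\hat X_s^2+\hat Y_s^2)/2$, define
$$
\hat\sigma_n^2=Q(\hat L),\qquad t_n=\frac{\sqrt N(\hat\rho-\rho)}{\hat\sigma_n}.
$$
This is the estimator `RFCorr` of Qin et al. (2026, Section 5.2) with truncation lag $b-1$, in the nonnegative version that divides every lagged sum by $N$.

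### 5.2 Consistency

**Theorem 3.** *Let Assumptions 1–3 hold, and let $b\to\infty$ with $b^d=o(N)$. Then $\hat\sigma_n^2-\sigma_n^2\xrightarrow{p}0$. If also $\liminf\sigma_n>0$, then $t_n\xrightarrow{d}\mathcal N(0,1)$.*

### 5.3 Studentization beyond the integral test

Call a field and a sequence of domains *nondegenerate* if no subsequence of $\sqrt N(\hat\rho-\rho)$ tends to zero in probability. In the setting of Theorem 1, this means $\liminf\sigma_n>0$. We consider bandwidths satisfying
$$
\sqrt N=O(b^d),\qquad b^d=O(N/\log N). \tag{5}
$$
The choice $b\asymp N^{1/(d+2)}$ of Qin et al. satisfies (5) for every $d\ge2$. For $d=1$ one may take $b\asymp\sqrt N$.

**Theorem 4.** *Fix a tail bound $H$ and a sequence $\theta$.*

*(i) Suppose that $\Psi(x)\to0$. Let $Z\in\mathcal F(H,\theta)$ and $(U_n)$ be nondegenerate, and let Assumption 2 and (5) hold. Then $t_n\xrightarrow{d}\mathcal N(0,1)$.*

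*(ii) Suppose that $\Psi(x)\not\to0$. Then there is a nondegenerate pair, consisting of a field $Z\in\mathcal F(H,\theta)$ and regularly growing domains, for which $t_n$ fails to converge to $\mathcal N(0,1)$ for every bandwidth satisfying (5). If $\Psi$ is unbounded, the domains can be taken to be cubes.*

**Example 1 (The critical exponent).** Let $p>4$ and $\theta_r=r^{-2d/(p-4)}$. Proposition 1 and Theorem 2 give a $(BL,\theta)$ field with $p$ finite moments for which $\sqrt N|\hat\rho-\rho|\to\infty$ in probability on cubes. By Proposition 1(ii) and Theorem 4(i), the interval $\hat\rho\pm z_{0.975}\hat\sigma_n/\sqrt N$ still has asymptotic coverage $0.95$ under (5).

## 6 Discussion

A single function of the tail and the dependence coefficients decides both limit theorems. The root-$N$ CLT requires the contributions $\psi_k$ of the dyadic layers to be summable. The studentized CLT requires only that they tend to zero.

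The necessity statements concern the class $\mathcal F(H,\theta)$. An individual field with more structure may behave better, and condition (A) retains the cases covered by Qin et al. We have not treated their estimators that divide each lagged sum by its number of pairs, nor those specialized to Gaussian or independent fields. Rates of convergence near the thresholds also remain to be found.

## A Appendix

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Clipping a function does not increase its Lipschitz constant. By square integrability and dominated convergence, (1) therefore extends to unbounded Lipschitz functions. Apply it to $g=\sum_j\pm g_j$, with the signs of the corresponding covariances. The sets $J_j$ are disjoint, so $\operatorname{Lip}(g)\le\max_j\operatorname{Lip}(g_j)$. For (2), use singletons for the sites with $\|s\|\ge r$, and note that fewer than $(2r)^d$ sites remain. ∎

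**Proof of Lemma 2.** We have $|\phi_k|\le C4^k$ and $\operatorname{Lip}(\phi_k)\le C2^k$. For $k\ge1$, $\phi_k$ vanishes on $\{\|z\|\le2^k\}$. Let $k\le l$ with $l\ge1$. Then
$$
|\operatorname{Cov}(\phi_k(Z_0),\phi_l(Z_s))|\le2\sup|\phi_k|\,E|\phi_l(Z_s)|\le C4^{k+l}H(2^l).
$$
By (2), for every $r$,
$$
\begin{aligned}
\sum_s|\operatorname{Cov}(\phi_k(Z_0),\phi_l(Z_s))|&\le C\{2^{k+l}\theta_r+r^d4^{k+l}H(2^l)\}\\
&\le C2^{k-l}\{4^l\theta_r+r^d16^lH(2^l)\}.
\end{aligned}
$$
Taking the infimum over $r$ gives the bound $C2^{k-l}\psi_l$. By (2), this bound also holds for $k=l=0$. Summing over $k\le l$ in $\mathcal K$ and using symmetry proves the claim for finite $\mathcal K$. Since $\sum_k|\phi_k(z)|\le C(1+\|z\|^2)$, infinite sums converge in $L^2$, and Fatou's lemma gives the general case. ∎

### A.2 Normal approximation and linearization

For $z\in\{0,\dots,b-1\}^d$, let $\mathcal P_z$ be the partition of $U_n$ induced by the cubes $z+bj+[0,b)^d$, $j\in\mathbb Z^d$. The proportion of shifts $z$ for which $s$ and $t$ share a cube is $w(s-t)$. Thus, as in Qin et al. (2026, Appendix A.6), $Q$ is an average of sums of squares:
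$$
Q(V)=b^{-d}\sum_zQ_z(V),\qquad Q_z(V)=\frac1N\sum_{B\in\mathcal P_z}S_V(B)^2. \tag{6}
$$
It follows that $Q^{1/2}$ is a seminorm, and that
$$
Q(V)\le\frac{b^d}N\sum_{s\in U_n}V_s^2,\qquad Q(V)^{1/2}\le\frac1{\sqrt N}\sum_{s\in U_n}|V_s|. \tag{7}
$$
For centered stationary $V$,
$$
EQ(V)=\sum_kw(k)a_n(k)\operatorname{Cov}(V_0,V_k)\le\Gamma(V). \tag{8}
$$
We also use $0\le1-w(k)\le\|k\|_1/b$.

Call a centered, strictly stationary real field $\xi$ *$(r,\eta,\Lambda)$-local* if it has the following three properties.

- It is $(BL,\theta')$ for a sequence with $\theta'_r\le\eta<\infty$.
- It is bounded by a constant $M$ with $\eta Mr^d\le\Lambda$.
- $E|S_\xi(A)|^3\le\Lambda|A|$ for every subset $A$ of a cube of side $r$.

The next lemma applies the two-neighborhood form of Stein's method (Barbour et al., 1989) to block sums.

**Lemma 3.** *Let $\xi$ be $(r,\eta,\Lambda)$-local, let $A$ be any finite set, and put $S=S_\xi(A)$. If $f'$ is bounded and Lipschitz, then*
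$$
|E[Sf(S)]-E[S^2]\,Ef'(S)|\le C_d|A|\{\eta\sup|f'|+\Lambda\operatorname{Lip}(f')\}.
$$

**Proof.** For $j\in\mathbb Z^d$, put $A_j=A\cap(rj+[0,r)^d)$ and $S_j=S_\xi(A_j)$, and let
$$
D_j=\sum_{\|i-j\|\le1}S_i,\qquad D_j'=\sum_{\|i-j\|\le2}S_i,\qquad n_j=\sum_{\|i-j\|\le2}|A_i|.
$$
Nonadjacent cubes are at distance greater than $r$. Since $ES_j=0$, Lemma 1 gives
$$
|E[S_jf(S-D_j)]|\le|A_j|\eta\sup|f'|,\qquad|E[S_j(S-D_j)]|\le|A_j|\eta .
$$
As a function of coordinates clipped to $[-M,M]$, the product $S_jD_j$ has Lipschitz constant at most $(3^d+1)Mr^d$. Hence
$$
|\operatorname{Cov}(S_jD_j,f'(S-D_j'))|\le C_dn_j\Lambda\operatorname{Lip}(f').
$$
We also have the pointwise bounds
$$
|f(S)-f(S-D_j)-D_jf'(S-D_j')|\le\operatorname{Lip}(f')|D_j|(|D_j|+|D_j'|)
$$
and $|f'(S-D_j')-f'(S)|\le\operatorname{Lip}(f')|D_j'|$.

By Hölder's inequality, each of $E|S_j|D_j^2$, $E|S_jD_jD_j'|$ and $E|S_jD_j|\,E|D_j'|$ is at most
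$$
\Big(\sum_{\|i-j\|\le2}(E|S_i|^3)^{1/3}\Big)^3\le C_d\Lambda n_j.
$$
These bounds allow us to replace $E[S_jf(S)]$ successively by
$$
E[S_jD_jf'(S-D_j')],\qquad E[S_jD_j]\,Ef'(S),\qquad E[S_jS]\,Ef'(S).
$$
The total error is at most $C_dn_j\{\eta\sup|f'|+\Lambda\operatorname{Lip}(f')\}$. Sum over $j$, using $\sum_jn_j=5^d|A|$. ∎

The same inequality yields both the CLT and the consistency of $Q$.

**Lemma 4.** *For each $n$, let $\xi=\xi^{(n)}$ be $(r_n,\eta_n,\Lambda_n)$-local, where $N\to\infty$, $\eta_n\to0$ and $\Lambda_n=o(\sqrt N)$. Put $v_n=N\operatorname{Var}\bar\xi$.*

*(i) If $\liminf v_n>0$, then $\sqrt{N/v_n}\,\bar\xi\xrightarrow{d}\mathcal N(0,1)$.*

*(ii) Suppose that $\Gamma_n\ge\max\{1,\Gamma(\xi)\}$, $r_n\Gamma_n/b\to0$ and $b^d\Gamma_n/N\to0$. Then $E|Q(\xi)-v_n|=o(1+v_n)$.*

**Proof.** (i) Let $G$ be standard normal and let $h$ be $1$-Lipschitz. The equation $f'(x)-xf(x)=h(x)-Eh(G)$ has a solution with $\sup|f'|\le1$ and $\operatorname{Lip}(f')\le2$ (Chen et al., 2011, Lemma 2.4). Lemma 3, applied to $x\mapsto f(x/\sqrt{Nv_n})$, gives
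$$
|Eh(\sqrt{N/v_n}\,\bar\xi)-Eh(G)|\le C\Big(\frac{\eta_n}{v_n}+\frac{\Lambda_n}{\sqrt N\,v_n^{3/2}}\Big)\to0 .
$$

(ii) Fix $\varepsilon>0$ and a shift $z$. Put $q_z=EQ_z(\xi)$, $\tau=\varepsilon\sqrt N$ and $h(x)=x^2\wedge\tau^2$. Write $S_B=S_\xi(B)$ for $B\in\mathcal P_z$.

The function $h$ is $2\tau$-Lipschitz, $h(x)^2\le\tau^2x^2$, and $b\ge r_n$ for large $n$. Use Cauchy–Schwarz for equal or adjacent cubes and Lemma 1 for the other pairs. This gives
$$
\operatorname{Var}\Big(\frac1N\sum_Bh(S_B)\Big)\le\varepsilon^2(3^dq_z+4\eta_n).
$$

To control the truncation, let $f(0)=0$ and $f'(x)=2\min\{1,|x|/\tau\}$. Then $0\le x^2-h(x)\le xf(x)$ and $\operatorname{Lip}(f')=2/\tau$. Also $Ef'(S_B)\le2(b^d\Gamma_n)^{1/2}/\tau$. Applying Lemma 3 to each $B$ gives
$$
\frac1N\sum_BE[S_B^2-h(S_B)]\le\frac{2q_z}\varepsilon\Big(\frac{b^d\Gamma_n}N\Big)^{1/2}+C\Big(\eta_n+\frac{\Lambda_n}{\varepsilon\sqrt N}\Big).
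$$
Thus $E|Q_z(\xi)-q_z|\le(C\varepsilon+o(1))(1+q_z)$, uniformly in $z$. Averaging as in (6) and letting $\varepsilon\downarrow0$ shows that $E|Q(\xi)-EQ(\xi)|=o(1+EQ(\xi))$.

Finally, splitting the lags at $\|k\|=r_n$ and using (8) and Lemma 1, we get
$$
|EQ(\xi)-v_n|\le\sum_k(1-w(k))|\operatorname{Cov}(\xi_0,\xi_k)|\le\frac{dr_n\Gamma_n}b+\eta_n\to0 .\qquad∎
$$

Let $\hat v_x,\hat v_y$ be the sample variances of $\tilde X,\tilde Y$, and put $\hat v=(\hat v_x\hat v_y)^{1/2}$.

**Lemma 5 (Linearization).** *Let Assumption 1 hold, and suppose that $\hat v_x,\hat v_y\xrightarrow{p}1$. Suppose also that the sample means of $\tilde X$, $\tilde Y$, $L$ and $\rho(\tilde X^2-\tilde Y^2)$ are $O_p(e_n)$, where $e_n\to0$. Then*
$$
\hat v(\hat\rho-\rho)=\bar L+O_p(e_n^2),\qquad\hat v\hat\sigma_n=Q(L)^{1/2}+O_p(b^{d/2}e_n).
$$

**Proof.** Write $\bar x,\bar y$ for the sample means of $\tilde X,\tilde Y$. When $\hat v>0$, direct expansion gives
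$$
\hat v(\hat\rho-\rho)=\bar L-\bar x\bar y+\frac\rho2(\bar x^2+\bar y^2)+\frac\rho2\big(\sqrt{\hat v_x}-\sqrt{\hat v_y}\big)^2. \tag{9}
$$
Either $\rho=0$ or $\hat v_x-\hat v_y=O_p(e_n)$, so the first claim follows.

Put $\kappa=(\hat v_y/\hat v_x)^{1/2}$. Then
$$
\hat v\hat L_s=(\tilde X_s-\bar x)(\tilde Y_s-\bar y)-\frac{\hat\rho}2\{\kappa(\tilde X_s-\bar x)^2+\kappa^{-1}(\tilde Y_s-\bar y)^2\},
$$
and $\hat\rho\kappa^{\pm1}-\rho=(\hat\rho-\rho)\kappa^{\pm1}+\rho(\kappa^{\pm1}-1)=O_p(e_n)$. Hence
$$
|\hat v\hat L_s-L_s|\le O_p(e_n)(1+\tilde X_s^2+\tilde Y_s^2),
$$
where the $O_p$ factor does not depend on $s$. By (7) and the finite fourth moments, $Q(\hat v\hat L-L)=O_p(b^de_n^2)$. The seminorm property gives the second claim. ∎

**Lemma 6 (Reduction to local fields).** *Let Assumptions 1 and 2 hold, together with one of the following:*

*(a) Assumption 3, $b\to\infty$ and $b^d=o(N)$;*

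*(b) $Z\in\mathcal F(H,\theta)$, $\Psi(x)\to0$ and (5).*

*Then there are fields $\xi=\xi^{(n)}$ satisfying the standing hypotheses of Lemma 4 and those of its part (ii), such that $\hat v\xrightarrow{p}1$ and*
$$
\hat v\sqrt N(\hat\rho-\rho)=\sqrt N\bar\xi+o_p(1),\qquad\hat v\hat\sigma_n=Q(\xi)^{1/2}+o_p(1). \tag{10}
$$
*In case (a), moreover, $\Gamma(L)<\infty$ and $v_n-\sigma_n^2\to0$.*

**Proof.** Write $L_s=\phi(Z_s)$, where $\phi$ has degree at most two.

*Case (a).* We first find bounded centered fields $\xi^K$, each $(BL,\theta')$ for some $\theta'$, such that
$$
\sup_K\Gamma(\xi^K)<\infty,\qquad\Gamma(L-\xi^K)\to0. \tag{11}
$$
Under (B), center $\phi(\pi_KZ)$ and apply Lemma 2. Under (A), clip $L$ to $[-K,K]$ and center. The clipping map and its difference from the identity are both $1$-Lipschitz, so (2) gives
$$
\Gamma(\xi^K)\le\theta_r+(2r)^dEL_0^2,\qquad\Gamma(L-\xi^K)\le\theta_r+(2r)^dE[L_0^2;|L_0|>K].
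$$
Letting $K\to\infty$ and then $r\to\infty$ proves (11). In both cases, the same bounds give $\Gamma(L)<\infty$.

Each $\xi^K$ is $(r(K),1/K,\Lambda(K))$-local for some finite $r(K)$ and $\Lambda(K)$. Let $K=K_n\to\infty$ so slowly that $r(K)/b\to0$ and $\Lambda(K)/\sqrt N\to0$. Take $\xi=\xi^K$ and $R=L-\xi$. The hypotheses of Lemma 4 hold with $\Gamma_n$ constant. By (8) and (11), $NE\bar R^2\to0$ and $EQ(R)\to0$. Since $\sigma_n$ is bounded and $|\sqrt{v_n}-\sigma_n|\le\Gamma(R)^{1/2}$, we have $v_n-\sigma_n^2\to0$.

By (A), or by Lemma 2 under (B), the four centered fields in Lemma 5 have finite $\Gamma$, and the autocovariances of the squares tend to zero. For $V=\tilde X^2$ or $\tilde Y^2$ and any $r$,
$$
\operatorname{Var}\bar V\le(2r)^d\operatorname{Var}(V_0)/N+\sup_{\|k\|\ge r}|\operatorname{Cov}(V_0,V_k)|,
$$
so $\hat v_x,\hat v_y\xrightarrow{p}1$. Lemma 5 with $e_n=N^{-1/2}$ now gives (10).

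*Case (b).* Choose a nonincreasing sequence $\delta_k\to0$ with $\delta_k>\psi_k$. For $k\ge1$, let $r(k)$ be the least $r$ with $4^k\theta_r\le\delta_k$. Then $r(k)$ is nondecreasing. Some $r$ satisfies $4^k\theta_r+r^d16^kH(2^k)<\delta_k$, and any such $r$ is at least $r(k)$. Therefore
$$
r(k)^d16^kH(2^k)\le\delta_k .
$$
For large $n$, let $K$ be the largest $k$ with $4^kr(k)^d\le\sqrt N$. Then $K\to\infty$ and $K=O(\log N)$. Put $r=r(K)$, let $\xi$ be the centered version of $\phi(\pi_KZ)$, and let $R=L-\xi$.

The numbers $4^kr(k)^d$ grow at least geometrically and exceed $\sqrt N$ for $k>K$. Hence
$$
E|R_0|\le C\sum_{k>K}4^kH(2^k)\le C\sum_{k>K}\frac{\delta_k}{4^kr(k)^d}\le\frac{C\delta_K}{\sqrt N}.
$$
By this bound and (7), both $\sqrt N\bar R$ and $Q(R)^{1/2}$ tend to zero in $L^1$.

The field $\xi$ is $(BL,C4^K\theta)$ and is bounded by $M=C4^K$. We may therefore take $\eta_n=C\delta_K$, and then $\eta_nMr^d=o(\sqrt N)$. Let $A$ lie in a cube of side $r$. The centered sum of $\phi_k(Z)$ over $A$ is bounded by $C4^kr^d$, and its variance is at most $C\psi_k|A|$ by Lemma 2. Minkowski's inequality gives
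$$
E|S_\xi(A)|^3\le C|A|\,4^Kr^d\Big(\sum_{k\le K}4^{(k-K)/3}\psi_k^{1/3}\Big)^3 .
$$
The sum in parentheses tends to zero because $\psi_k\to0$. Thus $\xi$ is $(r,\eta_n,\Lambda_n)$-local with $\Lambda_n=o(\sqrt N)$.

By Lemma 2 we may take $\Gamma_n=C\sum_{k\le K}\psi_k=o(K)$. From (5),
$$
r\Gamma_n/b\le CK4^{-K/d}\to0,\qquad b^d\Gamma_n/N\to0 .
$$
The bounds on $\Gamma(\xi)$ and $E|R_0|$ hold for every polynomial of degree at most two, with the same $K$. So every centered polynomial of this kind in $Z$ has sample mean $O_p(e_n)$, where $e_n=(\Gamma_n/N)^{1/2}$. Since $\sqrt Ne_n^2\to0$ and $b^{d/2}e_n\to0$, Lemma 5 gives (10). ∎

### A.3 Proofs for Section 3

**Proof of Theorem 1.** Apply Lemma 6(a) with any permitted bandwidth. If $\liminf\sigma_n>0$, use (10) and Lemma 4(i). If $\sigma_n\to0$, then $v_n\to0$, and we use (10) and Chebyshev's inequality. This proves (i). On regularly growing domains, $\sigma_n^2\to\sigma^2$ by dominated convergence, which gives (ii). ∎

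The counterexamples superpose independent sparse layers, a familiar device in this subject (see, e.g., Herrndorf, 1984). We choose the layers to match $\Psi$.

Suppose that an infinite set $\mathcal K\subset\mathbb N$ and numbers $c_k$, $k\in\mathcal K$, satisfy
$$
0<c_k\le\psi_k,\qquad c_l\le2^{l-k}c_k\quad(k<l\text{ in }\mathcal K). \tag{12}
$$
Let $r_k$ be the least $r$ with $4^k\theta_r<c_k/2$. By (12), $r_k$ is nondecreasing. The definition of $\psi_k$ gives
$$
r_k^d16^kH(2^k)\ge c_k/2. \tag{13}
$$
Put
$$
p_k=\frac{c_k}{32\cdot16^kr_k^d},\qquad\nu_k=\frac{p_k}{r_k^d}.
$$
Then $p_k\le H(2^k)/16$, and $p_l\le8^{k-l}p_k$ for $k<l$ in $\mathcal K$.

Take independent variables $\zeta_{k,u}$, for $k\in\mathcal K$ and $u\in\mathbb Z^d$, equal to $\pm1$ with probability $\nu_k/2$ each and to $0$ otherwise. For integers $\ell_k\ge1$, let
$$
B^k_s=\operatorname{sgn}\Big(\sum_{u:\ s\in u+[0,\ell_k)^d}\zeta_{k,u}\Big),\qquad\operatorname{sgn}0=0 .
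$$
With $\mathbf e=(1,0,\dots,0)$, we use one of two versions of the layers.

- *Plain version:* $\ell_k=r_k$ and $W^k_s=B^k_s$.
- *Differenced version*, when all $r_k\ge2$: $\ell_k=\lfloor r_k/2\rfloor$ and $W^k_s=(B^k_s-B^k_{s-\ell_k\mathbf e})/2$.

In both versions $|W^k_s|\le1$, and $\zeta_{k,u}$ affects $W^k$ only on $u+[0,r_k)^d$. Hence $P(W^k_s\ne0)\le p_k$, and by Borel–Cantelli only finitely many layers are nonzero at each site. With independent fair signs $\epsilon_s$, independent of the $\zeta_{k,u}$, define
$$
W_s=\sum_{k\in\mathcal K}4^{k-1}W^k_s,\qquad Z_s=\epsilon_s\sqrt{|W_s|}\,(1,\operatorname{sgn}W_s).
$$

**Lemma 7.** *In either version, $Z\in\mathcal F(H,\theta)$, $\rho=0$ and $L=W/E|W_0|$. The vectors $Z_s$ are centered and uncorrelated. Under Assumption 2, $\hat v_x,\hat v_y\xrightarrow{p}1$.*

**Proof.** Stationarity is clear. Let $2^{j-1}\le x<2^j$ with $j\ge1$. If $W_0^k=0$ for all $k\ge j$, then $|W_0|<4^{j-1}$ and so $\|Z_0\|<x$. With $k_0$ the least element of $\mathcal K$ that is at least $j$,
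$$
P(\|Z_0\|>x)\le\sum_{k\ge j}p_k\le\tfrac87p_{k_0}\le H(2^{k_0})\le H(x).
$$

To check (1), recall the following bound for square-integrable functions $F,G$ of independent variables $\omega_1,\omega_2,\dots$:
$$
|\operatorname{Cov}(F,G)|\le\sum_i\|F-F^{(i)}\|_{L^2}\|G-G^{(i)}\|_{L^2}.
$$
The superscript means that $\omega_i$ is replaced by an independent copy. The bound holds because the $i$th martingale difference of $F$ is $E[F-F^{(i)}\mid\omega_1,\dots,\omega_i]$.

Apply it to $F=f(Z_I)$ and $G=g(Z_J)$, where $I$ and $J$ are at distance at least $r$. Each $\epsilon_s$ affects only one site and so contributes nothing. Resampling $\zeta_{k,u}$ changes it with probability at most $2\nu_k$. A change moves each $W_s$ in $u+[0,r_k)^d$ by at most $4^k/2$, and hence moves $Z_s$ by at most $(1+\sqrt2)(4^k/2)^{1/2}\le2^{k+1}$ in $\ell^1$. The cube can meet both $I$ and $J$ only if $r_k>r$, and
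$$
\sum_u|I\cap(u+[0,r_k)^d)|\,|J\cap(u+[0,r_k)^d)|\le(|I|\wedge|J|)r_k^{2d}.
$$
So (1) holds with coefficient
$$
8\sum_{k:\,r_k>r}\nu_k4^kr_k^{2d}=\frac14\sum_{k:\,r_k>r}c_k4^{-k}.
$$
If this sum is nonempty, let $k_1$ be its first index. By (12), the coefficient is at most $c_{k_1}4^{-k_1}/2$. This is at most $\theta_r$ because $r<r_{k_1}$.

We have $X^2=Y^2=|W|$ and $XY=W$, where $W_0$ is symmetric and nondegenerate. The signs $\epsilon_s$ make the $Z_s$ centered and uncorrelated. This gives the claims about the variances, $\rho$ and $L$. Finally, $\Gamma(X^2\wedge M)<\infty$ for each $M$ by (2), and $E(X_0^2-M)_+\to0$ as $M\to\infty$. Thus $X^2$ obeys the weak law of large numbers, and $\hat v_x,\hat v_y\xrightarrow{p}1$. ∎

**Proof of Theorem 2.** Put $c_k=\min\{1,\psi_k\}$ for $k\ge1$, so that $\sum_kc_k=\infty$. Let
$$
\mathcal K=\{k:2^{-l}c_l\le2^{-k}c_k\text{ for all }l\ge k\}.
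$$
For each $k$, the maximum of $2^{-l}c_l$ over $l\ge k$ is positive and is attained at some $l(k)\in\mathcal K$. Since $c_k\le2^{k-l(k)}c_{l(k)}$, we get $\sum_kc_k\le2\sum_{l\in\mathcal K}c_l$. Thus (12) holds and $\sum_{k\in\mathcal K}c_k=\infty$. Take the plain version of the construction, and let the domains be regularly growing.

For $s\in u+[0,r_k)^d$, write $B^k_s=\operatorname{sgn}(\zeta_{k,u}+T)$, where $T$ is independent of $\zeta_{k,u}$. Then
$$
E[B^k_s\zeta_{k,u}]=\frac{\nu_k}2E[\operatorname{sgn}(T+1)-\operatorname{sgn}(T-1)]\ge\nu_kP(T=0)\ge\nu_k(1-p_k)\ge\frac{\nu_k}2.
$$
For all other $s$, this expectation is zero. For fixed $k$, there are $N(1+o(1))$ sites $u$ with $u+[0,r_k)^d\subset U_n$. Bessel's inequality for the orthonormal family $\zeta_{k,u}/\sqrt{\nu_k}$ gives
$$
\liminf_nN^{-1}\operatorname{Var}\big(4^{k-1}S_{W^k}(U_n)\big)\ge16^{k-1}\nu_kr_k^{2d}/4=2^{-11}c_k .
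$$

Let $V=\sum_{k\in\mathcal K,\,k\le K}4^{k-1}W^k$, where $K\ge\min\mathcal K$. This field is bounded and finitely dependent, so Lemma 4(i) applies with $\eta_n=0$. Convergence to a normal distribution function is uniform, and $W-V$ is independent of $V$. Therefore, for every $t>0$,
$$
\limsup_nP(\sqrt N|\bar W|\le t)\le\limsup_n\sup_yP(|\sqrt N\bar V-y|\le t)\le Ct\Big(\sum_{k\in\mathcal K,\,k\le K}c_k\Big)^{-1/2}.
$$
Letting $K\to\infty$ shows that $\sqrt N|\bar L|\xrightarrow{p}\infty$. By (9) and Lemma 7, $\hat v\hat\rho=\bar L+O_p(1/N)$ and $\hat v\xrightarrow{p}1$, which completes the proof. ∎

### A.4 Proofs for Section 4

Considering $r\le R$ and $r\ge R$ separately shows that, for every $R\in\mathbb N$,
$$
\Psi(x)\ge\min\{x^2\theta_R,\ R^dx^4H(x)\}. \tag{14}
$$

**Proof of Proposition 1.** Put $R_j=\lceil4^{j/\alpha}\rceil$ and $\tau_j=4^j\theta_{R_j}$. Then $2^{j(p-4)}\le R_j^d\le C2^{j(p-4)}$. By monotonicity, and ignoring finitely many terms, the conditions on $\theta$ in (i) and (ii) are equivalent to $\sum_j\tau_j<\infty$ and $\tau_j=O(1)$, respectively.

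*Sufficiency.* For $H\in\mathcal H_p$ we have $\sum_j2^{jp}H(2^j)<\infty$. Taking $r=R_j$ gives $\psi_j\le\tau_j+C2^{jp}H(2^j)$, which proves sufficiency in (i). If $\theta_r=O(r^{-\alpha})$, taking $r=mR_j$ gives
$$
\psi_j\le Cm^{-\alpha}+Cm^d2^{jp}H(2^j)
$$
for large $j$. Let $j\to\infty$ and then $m\to\infty$ to obtain sufficiency in (ii).

*Necessity.* Given positive $x_j\to\infty$ and summable $g_j\ge0$, the function
$$
H(x)=\min\Big\{1,\sum_{j:\,x_j\ge x}g_jx_j^{-p}\Big\}
$$
belongs to $\mathcal H_p$, and $H(x_j)\ge g_jx_j^{-p}$ for large $j$.

For (i), suppose that $\sum_j\tau_j=\infty$. Put
$$
u_j=\min\{1,\tau_j\},\quad T_j=1+\sum_{i\le j}u_i,\quad x_j=2^jT_j^{-1/2},\quad g_j=u_jT_j^{1-p/2}.
$$
Since $p/2-1>1$, the Abel–Dini theorem gives $\sum_jg_j<\infty$ and $\sum_ju_j/T_j=\infty$. By (14) with $R=R_j$, $\Psi(x_j)\ge u_j/T_j$ for large $j$. Also $x_{j+1}/x_j\to2$, so each dyadic interval contains a bounded number of the $x_j$. By (3), $\sum_k\psi_k=\infty$.

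For (ii), suppose that $\limsup\tau_j=\infty$. Choose $j_1<j_2<\cdots$ with $\tau_{j_i}\ge2^i$, and put $x_i=2^{j_i-i/2}$ and $g_i=2^{-i(p-4)/2}$. By (14) with $R=R_{j_i}$, $\Psi(x_i)\ge1$ for large $i$. ∎

**Proof of Proposition 2.** Let $R(x)=\lceil e^{ax^\beta/(2d)}\rceil$ and $R'(x)=\lceil e^{ax^\beta/d}\rceil$. By (14) and the definition of $\Psi$, for large $x$,
$$
x^2\theta_{R'(x)}\le\Psi(x)\le x^2\theta_{R(x)}+Cx^4e^{-ax^\beta/2}.
$$
Under a substitution $r=e^{cx^\beta}$, the quantity $x^2$ is proportional to $(\log r)^{2/\beta}$, and $x\,dx$ is proportional to $r^{-1}(\log r)^{2/\beta-1}dr$. Both claims follow. ∎

### A.5 Proofs for Section 5

**Proof of Theorem 3.** By Lemma 6(a), $v_n$ is bounded and $v_n-\sigma_n^2\to0$. Lemma 4(ii) and (10) then give $\hat\sigma_n^2-\sigma_n^2\xrightarrow{p}0$. The second claim follows from Theorem 1(i). ∎

**Proof of Theorem 4(i).** Apply Lemma 6(b). If $v_n\to0$ along a subsequence, then (10) contradicts nondegeneracy. So $\liminf v_n>0$, and Lemma 4 gives
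$$
\sqrt{N/v_n}\,\bar\xi\xrightarrow{d}\mathcal N(0,1),\qquad Q(\xi)/v_n\xrightarrow{p}1.
$$
Dividing the two relations in (10) proves the claim. ∎

**Proof of Theorem 4(ii).** We arrange that, with probability bounded away from zero, a single cluster determines both the numerator and the denominator of $t_n$.

*The field and the domains.* Choose $c\in(0,1]$ such that $\psi_k\ge c$ for infinitely many $k$, and put $c_k=c$ for those $k$. By (13) and $x^4H(x)\to0$, we have $r_k\to\infty$ along them. We use the differenced version, with a subset $\mathcal K=\{k_1<k_2<\cdots\}$ of these indices chosen below.

At stage $n$, write $k=k_n$, $\ell=\ell_k$ and $\nu=\nu_k$. Split
$$
W=W^-+W^\circ+W^+,\qquad W^\circ=4^{k-1}W^k,
$$
where $W^-$ and $W^+$ collect the lower and the higher layers. Let $U_n$ be the union of the cubes
$$
3j\ell\mathbf e+[0,\ell)^d,\qquad0\le j<\lceil1/(\nu\ell^d)\rceil.
$$
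Then $1\le N\nu\le2$, and the domains are regularly growing because $\ell\to\infty$. Moreover,
$$
4^k\ell^d\asymp\sqrt{cN}. \tag{15}
$$

The autocovariance $\gamma$ of $W^-$ is finitely supported and depends only on $k_1,\dots,k_{n-1}$. We can therefore choose $k_n$ inductively, so large that $r_{k_n}\ge2$ and
$$
\ell\ge n\sum_s\|s\|_1|\gamma(s)|,\qquad|U_{n-1}|\,p_{k_n}\le1/n, \tag{16}
$$
where $U_0=\emptyset$. Now fix any bandwidths satisfying (5). By (15), $\ell/b\to0$.

*The other layers.* By (16), $W^+$ vanishes on $U_n$ with probability tending to one. The lower layers are independent and each is a difference, so $\sum_s\gamma(s)=0$. Also $1-a_n(s)\le\|s\|_1/\ell$. By (8), both $N\operatorname{Var}\overline{W^-}$ and $EQ(W^-)$ are at most
$$
(1/\ell+1/b)\sum_s\|s\|_1|\gamma(s)|\to0 .
$$
Thus
$$
\sqrt N\,\bar W=\sqrt N\,\overline{W^\circ}+o_p(\sqrt c),\qquad Q(W)^{1/2}=Q(W^\circ)^{1/2}+o_p(\sqrt c). \tag{17}
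$$

*A single cluster.* Call $u$ *relevant* if $\zeta_{k,u}$ enters the definition of $W^\circ$ on $U_n$. Call it *good* if it lies in $3j\ell\mathbf e+[0,\ell/2)^d$ for one of the indices $j$ above. There are at most $2^{d+1}N$ relevant sites and at least $2^{-d}N$ good ones.

Let $E_n$ be the event that exactly one relevant site has $\zeta_{k,u}\ne0$, and that this site is good. Then
$$
P(E_n)\ge2^{-d}N\nu(1-\nu)^{2^{d+1}N},
$$
which is bounded away from zero.

On $E_n$, the shifted cube $u+\ell\mathbf e+[0,\ell)^d$ misses $U_n$. So on $U_n$ we have $W^\circ=\pm\frac12\,4^{k-1}\mathbf 1_D$, where $D=U_n\cap(u+[0,\ell)^d)$ and $(\ell/2)^d\le|D|\le\ell^d$. For $s,t\in D$ we have $1-d\ell/b\le w(s-t)\le1$. Hence, uniformly on $E_n$,
$$
Q(W^\circ)^{1/2}=(1+o(1))\sqrt N\,|\overline{W^\circ}|\asymp\sqrt c. \tag{18}
$$

The number of relevant sites with $\zeta_{k,u}\ne0$ has bounded mean. By (15) and (17), it follows that $\bar L=O_p(e_n)$ with $e_n=\sqrt{c/N}$. Lemmas 5 and 7 give
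$$
\hat v\sqrt N\hat\rho=\sqrt N\bar L+o_p(\sqrt c),\qquad\hat v\hat\sigma_n=Q(L)^{1/2}+o_p(\sqrt c).
$$
Together with (17) and (18), this proves nondegeneracy and shows that
$$
(|t_n|-1)\mathbf 1_{E_n}\xrightarrow{p}0 .
$$
Every limit law of $t_n$ therefore gives positive mass to $\{-1,1\}$, and so cannot be standard normal.

*Cubes when $\Psi$ is unbounded.* Use the plain version, and let $c$ depend on the stage through $c=c_{k_n}=n(1+\Gamma(W^-))$. This number is determined by the earlier stages. Starting from $k_0=0$, choose $k_n>k_{n-1}$ such that
$$
\psi_{k_n}\ge c,\qquad c\le2^{k_n-k_{n-1}},\qquad|U_{n-1}|\,p_{k_n}\le1/n .
$$
Then (12) holds. Let $U_n$ be a cube of side $\lceil\nu^{-1/d}\rceil$, and call $u$ good if $u+[0,\ell)^d\subset U_n$.

We have $N\nu\to1$ and $\ell^d/N\le p_k\to0$. The numbers of good and of relevant sites are thus both $N(1+o(1))$, so $\liminf P(E_n)>0$. Relation (15) still holds, and $c\le2^k$ gives $\ell/b\to0$ and $e_n\to0$. Relation (17) holds because $\Gamma(W^-)\le c/n$ and $W^+$ again vanishes on $U_n$ with probability tending to one. On $E_n$ we have $W^\circ=\pm4^{k-1}\mathbf 1_D$ on $U_n$, where $D$ is a cube of side $\ell$, which gives (18). The conclusion follows from (17) and (18) exactly as above. ∎
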